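# The Price of the Threshold in Second-Order Sparse Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order sparse online learning computes a least-squares weight vector and discards the entries below a threshold $\lambda$. The known worst-case analysis charges $\lambda T$ for this step over $T$ rounds, while the same pruning costs only about $\lambda^2T$ in batch. We determine which price is correct for a learner that must keep these zeros but may choose its other weights freely. The answer is governed by the Hadamard ratio $\Delta$ of the inverse covariance matrix. In every fixed dimension $d\ge3$, the minimax price is $T\min\{\lambda,\Delta\lambda^2\}$ up to logarithms. For $d\le2$ it is $\lambda^2T$, whatever the covariance. The upper bound comes from a deterministic algorithm that, for bounded $\Delta$, thresholds at the noise level and has $O(\log^2T)$ regret on arbitrary streams. The previous guarantee was $\tilde O(\sqrt T)$. The lower bound is a stream on three features in which every feature is pruned whenever it occurs. We also show that good conditioning is not enough: with $O(\log(1/\lambda))$ features and condition number $1+\epsilon$, the price can be $\lambda^{1+\epsilon}T$. These results hold for both the hinge loss and the square loss.

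## 1 Introduction

A predictor trained on a data stream should learn quickly and use few features. The second-order sparse online learning (SSOL) algorithm of Wang, Wu, Zhao and Hoi [1] pursues both goals. It maintains the matrix $A_t=I+\sum_{s\le t}x_sx_s^\top$, forms a dense vector $u_t=A_t^{-1}\theta_t$, and soft-thresholds each coordinate at a level $\lambda_t$. Its regret bound consists of a comparator term, a logarithmic term, and a sparsity charge $\sum_t\lambda_t$. Three facts make this charge worth a closer look:

- **Small thresholds prune little.** The charge is logarithmic for the schedule $\lambda_t\propto1/t$ analyzed in [1]. But the weight of a pure noise feature fluctuates at the much larger scale $t^{-1/2}$.
- **Useful thresholds look expensive.** At the scale $t^{-1/2}$, the charge is of order $\sqrt T$.
- **Batch pruning is cheap.** If $\|x_t\|_1\le1$, deleting the entries of size at most $\lambda$ from a ridge solution raises its objective by at most $\lambda^2(T+d)/2$.

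Soft thresholding both creates zeros and shrinks the surviving weights, so either effect could be responsible for the linear charge. We therefore ask: *if a learner must keep every zero of SSOL, but may refit the other weights in any way, is the price linear or quadratic in the threshold?*

We answer this question in terms of the *Hadamard ratio*
$$\Delta(A)=\det A\cdot\prod_{i=1}^d(A^{-1})_{ii}\ \ge 1 .$$
It equals one for diagonal matrices and is invariant under diagonal rescaling.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 gives the algorithm, Section 5 gives the lower bounds, and Section 6 lists open questions. Our contributions are as follows.

- We give a deterministic learner that keeps all the zeros and pays $O(d^2\Delta\lambda^2T\log T)$ for them. For fixed $d$ and bounded $\Delta$, logarithmic regret survives when the threshold is raised from $1/t$ to $1/\sqrt t$.
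- We prove that every learner with these zeros pays $\Omega(T\min\{\lambda,\Delta\lambda^2\})$ once $d\ge3$. On unrestricted streams, no refitting rule improves the order of the charge in [1]. For $d\le2$, the price is always quadratic.
- We prove that $\Delta$ cannot be replaced by any polynomial in the dimension and the condition number.

## 2 Related Work

### 2.1 Second-order Online Learning

The vector $u_t$ is the one used by the Vovk–Azoury–Warmuth forecaster [2], [3], which has $O(d\log T)$ regret for the square loss. The second-order Perceptron [4] is its classification counterpart, and Orabona et al. [5] analyze both through time-varying potentials. Our regret proof follows their pattern with a new potential. These methods produce dense weights. SSOL [1] adds the threshold, and its bound is the best worst-case guarantee we know of for this pattern of zeros.

### 2.2 Sparse Online Learning

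Truncated gradient [6], FOBOS [7], regularized dual averaging [8] and their adaptive versions [9] bound regret with an $\ell_1$ term added to the loss. Converting those bounds to the unregularized loss leaves a term linear in the sparsity parameter.

Faster rates are known under statistical assumptions. Steinhardt et al. [10] threshold at the noise level and obtain polylogarithmic regret on stochastic streams with orthogonal noise features. Sun et al. [11] threshold online least squares and refit, and obtain $O(\log^2T)$ regret under a sparse linear model. Yang and Sun [12] analyze online hard thresholding for i.i.d. data. Our upper bound makes no distributional assumption.

On individual sequences, Gerchinovitz [13] competes with sparse comparators without requiring sparse predictors. Another line of work limits how many features the learner may read [14], [15]. There the learner chooses the features. Here the least-squares vector dictates the zeros, and the comparator is unrestricted.

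### 2.3 Pruning, Aggregation and Cyclic Adversaries

Our proofs use several known ideas. Refitting through the inverse Hessian is the Optimal Brain Surgeon step [16]. Mixing least-squares fits over supports was studied by Leung and Barron [17]. Regularizing each expert at its own scale comes from multi-scale online learning [18], and Tsallis regularizers are known to produce exact zeros [19]. The new ingredient in Section 4 is a determinantal bonus, which forces every support in the mixture to respect the threshold.

Cyclic adversaries give lower bounds for gradient descent in [20], [21], whereas our streams defeat all learners with the prescribed zeros. A well-conditioned chain of blocks coupled by Hadamard matrices, like the one in Section 5.3, appears in a study of straight-through SGD [22, App. B.4.7].

## 3 Pruned Online Learning for Data Streams

### 3.1 General Pruned Online Learning

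We use the full-matrix setting of [1], with its parameters $\eta$, $r$ and $X$ set to one. The protocol is Algorithm 1.

> **Algorithm 1: General Pruned Online Learning**
>
> INPUT: thresholds $\lambda_1\ge\lambda_2\ge\dots>0$.
>
> INITIALIZATION: $A_0=I$, $\theta_1=0$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t\in\mathbb R^d$ with $\|x_t\|_1\le1$.
> 2. Set $A_t=A_{t-1}+x_tx_t^\top$ and $u_t=A_t^{-1}\theta_t$.
> 3. Choose any $w_t$ such that $w_{t,i}=0$ whenever $|u_{t,i}|\le\lambda_t$.
> 4. Receive $y_t$, suffer $\ell_t(w_t)$, and set $\theta_{t+1}=\theta_t+b_tx_t$.

A *pruned learner* is any rule for step 3. It may randomize, store the whole past and use unlimited computation. Its regret is
$$R_T=\sup_{w\in\mathbb R^d}\Big\{\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w)\big)-\mathrm{pen}(w)\Big\}.$$
We treat two losses together.

| | labels | $\ell_t(w)$ | $b_t$ | $\mathrm{pen}(w)$ |
|---|---|---|---|---|
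| hinge | $\{-1,1\}$ | $[1-y_tw^\top x_t]_+$ | $y_t\,\mathbb I_{\ell_t(w_t)>0}$ | $\frac12w^\top A_Tw$ |
| square | $[-1,1]$ | $\frac12(y_t-w^\top x_t)^2$ | $y_t$ | $\frac12w^\top w$ |

For the square loss, $R_T$ is the usual regret against ridge regression. For the hinge loss, $R_T$ is the regret in excess of the comparator term in [1], which is the quantity shown there to be logarithmic.

### 3.2 Basic Bound Analysis

Write $Q_t=\theta_{t+1}^\top A_t^{-1}\theta_{t+1}$ and $m_t=x_t^\top A_t^{-1}x_t$. Since $\det A_{t-1}=(1-m_t)\det A_t$ and $\operatorname{tr}A_T\le d+T$, we have the standard estimate
$$\sum_{t\le T} m_t\le\log\det A_T\le d\log(1+T/d).\tag{1}$$
The next lemma collects known facts [1]–[3] in the form we need.

**Lemma 1.** *For both losses,*
$$R_T\le G_T:=\tfrac12Q_T+\sum_{t\le T}\Big[\tfrac12(w_t^\top x_t)^2-b_tw_t^\top x_t\Big],$$
*with equality for the square loss. Moreover, some pruned learner has $G_T\le\frac12\sum_tm_t+2\sum_t\lambda_t$.*

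*Proof.* We have $\sup_w\{\theta_{T+1}^\top w-\frac12w^\top A_Tw\}=\frac12Q_T$. For the square loss, expand the squares. For the hinge loss, use that $-b_tx_t$ is a subgradient of $\ell_t$ at $w_t$.

Put $p_t=u_t^\top x_t$. The Sherman–Morrison formula gives $Q_t-Q_{t-1}=2b_tp_t+b_t^2m_t-p_t^2/(1-m_t)$. Therefore
$$\tfrac12Q_T+\sum_t\big[\tfrac12p_t^2-b_tp_t\big]=\tfrac12\sum_tm_t\Big(b_t^2-\frac{p_t^2}{1-m_t}\Big)\le\tfrac12\sum_tm_t.\tag{2}$$
Now soft-threshold $u_t$, and scale the result down if necessary so that its prediction is clipped to $[-1,1]$. This prediction is within $\lambda_t$ of the clipped value of $p_t$. The function $\frac12p^2-b_tp$ does not increase under clipping and is $2$-Lipschitz on $[-1,1]$. ∎

## 4 An Algorithm with Quadratic Price

The algorithm mixes least-squares fits with different sets of zeros. Each set receives a bonus, chosen so that adding a below-threshold coordinate to a competitive set always improves its score. In this section $d\ge2$. If $d=1$, append a feature that is always zero.

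### 4.1 The Potential

Fix $A\succ0$, $\lambda>0$ and $\theta$, and put $P=A^{-1}$ and $u=P\theta$. For $Z\subseteq[d]$ let
$$q_Z(\theta)=\max_{w:\,w_Z=0}\big\{\theta^\top w-\tfrac12w^\top Aw\big\},$$
and let $u^Z$ be the maximizer. The cost of forcing zeros on $Z$ is measured by
$$\rho_Z^2=2(q_\emptyset-q_Z)=(u-u^Z)^\top A(u-u^Z).$$
Define
$$\Delta_Z=\frac{\prod_{i\in Z}P_{ii}}{\det P_{ZZ}},\qquad r_Z=\lambda\sqrt{\Delta_Z}\sum_{i\in Z}P_{ii}^{-1/2},$$
with $\Delta_\emptyset=1$ and $r_\emptyset=0$. Note that $\Delta_{[d]}=\Delta(A)$. The radii $r_Z$ are designed to keep pace with the costs $\rho_Z$.

**Lemma 2.** *Let $i\notin Z$, $Z'=Z\cup\{i\}$, $h=\lambda P_{ii}^{-1/2}$ and $\delta=(\Delta_Z/\Delta_{Z'})^{1/2}$. Then $\delta\le1$ and $r_{Z'}\ge(r_Z+h)/\delta$. If $|u_i|\le\lambda$, then also $\rho_{Z'}\le(\rho_Z+h)/\delta$.*

*Proof.* Put $\xi=P^{1/2}\theta$ and $n_j=P^{1/2}e_j/\sqrt{P_{jj}}$. The $n_j$ are unit vectors with $n_j^\top\xi=u_j/\sqrt{P_{jj}}$. Let $W=\operatorname{span}\{n_j:j\in Z\}$. The map $w\mapsto A^{1/2}w$ sends $u$ to $\xi$ and $\{w:w_Z=0\}$ onto $W^\perp$. Hence $\rho_Z$ is the length of the projection of $\xi$ onto $W$.

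The Gram determinant of $(n_j)_{j\in Z}$ is $1/\Delta_Z$, so $\delta$ is the distance from $n_i$ to $W$. Thus $\delta\le1$ and $\Delta_Z\ge1$, and
$$r_{Z'}=(r_Z+\sqrt{\Delta_Z}\,h)/\delta\ge(r_Z+h)/\delta.$$

Write $n_i=n'+\delta e$, where $n'\in W$ and $e$ is a unit vector orthogonal to $W$. If $|u_i|\le\lambda$, then $\delta|e^\top\xi|\le h+\sqrt{1-\delta^2}\,\rho_Z$. Consequently
$$\delta^2\rho_{Z'}^2\le\delta^2\rho_Z^2+\big(h+\sqrt{1-\delta^2}\,\rho_Z\big)^2\le(\rho_Z+h)^2.\qquad∎$$

Let $\pi$ range over probability distributions on the subsets of $[d]$, and define
$$\Psi(\theta)=\max_\pi\sum_Z\Big[\pi_Zq_Z(\theta)+r_Z^2\,\phi_{|Z|}(\pi_Z)\Big],\qquad 
\phi_k(p)=\Big(1+\frac kd\Big)\frac p2-\frac{p^{1+1/d}}{2(d+1)}.\tag{3}$$
We have $0\le\phi_k(p)\le p$ on $[0,1]$. The objective is strictly concave on the simplex, because $r_Z>0$ for $Z\neq\emptyset$. So the maximizer $\pi$ is unique, and Danskin's theorem gives $\nabla\Psi(\theta)=\sum_Z\pi_Zu^Z$.

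**Lemma 3.** *Let $w=\nabla\Psi(\theta)$.*

*(a) If $|u_i|\le\lambda$, then $w_i=0$.*

*(b) For every $x$, we have $\Psi(\theta+x)\le\Psi(\theta)+w^\top x+5d^2\,x^\top Px$.*

*Proof.* Put $g_Z=\frac12[(1+|Z|/d)r_Z^2-\rho_Z^2]$ and $\tau_Z=r_Z^2/(2d)$. Then
$$\Psi=q_\emptyset+\max_\pi\sum_Z\Big[\pi_Zg_Z-\tfrac{d}{d+1}\tau_Z\pi_Z^{1+1/d}\Big].$$
By the optimality conditions, there is a number $\nu$ such that
$$g_Z-\tau_Z\pi_Z^{1/d}\le\nu\quad\text{for all }Z,\text{ with equality if }\pi_Z>0.\tag{4}$$
Taking $Z=\emptyset$ shows that $\nu\ge0$ and $\nu\pi_\emptyset=0$. In particular,
$$\pi_Z>0\ \Longrightarrow\ g_Z\ge\nu\ge0\ \Longrightarrow\ \rho_Z^2\le(1+|Z|/d)\,r_Z^2\le4d\,\tau_Z.\tag{5}$$

(a) It suffices to show that every $Z$ with $\pi_Z>0$ contains $i$. Suppose that $\pi_Z>0$ and $i\notin Z$. Use the notation of Lemma 2, and put $c=1+|Z|/d$. By (5), $\rho_Z\le c\,r_Z$. Lemma 2 then gives
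$$g_{Z'}-\tau_{Z'}=\frac{c\,r_{Z'}^2-\rho_{Z'}^2}{2}\ge\frac{c(r_Z+h)^2-(\rho_Z+h)^2}{2\delta^2}\ge\frac{g_Z}{\delta^2}\ge\nu.$$
Since $\pi_{Z'}<1$ and $\tau_{Z'}>0$, this contradicts (4) for $Z'$.

(b) Keep $\nu$ fixed at its value for $\theta$, and define
$$U(\theta')=q_\emptyset(\theta')+\nu+\sum_{Z\ne\emptyset}\frac{\tau_Z}{d+1}\Big[\frac{g_Z(\theta')-\nu}{\tau_Z}\Big]_+^{d+1}.$$
This is the Lagrangian bound obtained by relaxing $\sum_{Z\neq\emptyset}\pi_Z\le1$ and maximizing over each $\pi_Z\ge0$ separately. Hence $U\ge\Psi$ everywhere, and (4) gives $U(\theta)=\Psi(\theta)$. Also $U$ is $C^2$, since $d\ge2$.

Let $m=x^\top Px$, and let primes denote derivatives at $\theta$ in the direction $x$. Each $g_Z$ is concave, and $g_Z'=(u^Z-u)^\top x$ satisfies $(g_Z')^2\le\rho_Z^2m$. By (5),
$$U''\le m+\sum_{Z\neq\emptyset:\,\pi_Z>0}\frac d{\tau_Z}\pi_Z^{1-1/d}(g'_Z)^2\le m+4d^2m\sum_Z\pi_Z^{1-1/d}\le(1+8d^2)m.$$
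The last step is Hölder's inequality over $2^d$ sets.

This argument applies at every base point. So the continuous function $s\mapsto\Psi(\theta+sx)-5d^2ms^2$ is touched from above, at each point, by a $C^2$ function whose second derivative there is negative (for $x\ne0$). No linear perturbation of it can then have a local minimum, so it is concave. Its tangent inequality at $s=0$ is (b). ∎

### 4.2 The Mixture Algorithm

Let $\Psi_t$ and $r_{t,Z}$ be the objects above for $(A_t,\lambda_t)$, with $\lambda_0=\lambda_1$.

> **Algorithm 2: Pruned Mixture of Refits**
>
> Run Algorithm 1, and carry out step 3 as follows.
> 1. Compute $u_t^Z$ and $r_{t,Z}$ for each $Z\subseteq[d]$.
> 2. Find the maximizer $\pi$ of (3) at $\theta_t$. By (4), this is a search over the scalar $\nu$.
> 3. Output $w_t=\sum_Z\pi_Zu_t^Z$.

**Theorem 1.** *Algorithm 2 is a pruned learner. For both losses and every stream,*
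$$R_T\le\lambda_1^2d^2+\sum_{t=1}^T\Big[5d^2+d(d+t)\lambda_t^2\,\Delta(A_t)\Big]m_t .$$

*Proof.* The first claim is Lemma 3(a). By Lemma 3(b),
$$\Psi_t(\theta_{t+1})\le\Psi_t(\theta_t)+b_tw_t^\top x_t+5d^2m_t.$$
Using $u_t^Z$ as a test vector shows that $q_{t-1,Z}(\theta_t)\ge q_{t,Z}(\theta_t)+\frac12(x_t^\top u_t^Z)^2$. Insert the round-$t$ distribution $\pi$ into the definition of $\Psi_{t-1}(\theta_t)$. Jensen's inequality and $0\le\phi_k(p)\le p$ give
$$\Psi_{t-1}(\theta_t)\ge\Psi_t(\theta_t)+\tfrac12(w_t^\top x_t)^2-\max_Z\,[r_{t,Z}^2-r_{t-1,Z}^2]_+ .$$
The point mass at $\emptyset$ shows that $\Psi_T(\theta_{T+1})\ge\frac12Q_T$. Also $\Psi_0(0)\le\max_Zr_{0,Z}^2=\lambda_1^2d^2$. Summing over $t$ yields
$$R_T\le G_T\le\lambda_1^2d^2+5d^2\sum_tm_t+\sum_t\max_Z\,[r_{t,Z}^2-r_{t-1,Z}^2]_+ .\tag{6}$$

It remains to control the radii. Write
$$r_Z=\lambda\,(\det P_{ZZ})^{-1/2}\sum_{i\in Z}\prod_{j\in Z\setminus\{i\}}P_{jj}^{1/2}.$$
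Neither $\lambda$ nor any $P_{jj}$ increases with $t$. By Jacobi's identity, $\det P_{ZZ}=\det A_{Z^cZ^c}/\det A$, so $\det P_{t,ZZ}\ge(1-m_t)\det P_{t-1,ZZ}$. It follows that $r_{t,Z}^2-r_{t-1,Z}^2\le m_tr_{t,Z}^2$. Finally, Lemma 2 and $1/P_{ii}\le A_{ii}$ give
$$r_{t,Z}^2\le r_{t,[d]}^2\le\lambda_t^2\Delta(A_t)\,d\operatorname{tr}A_t\le d(d+t)\lambda_t^2\Delta(A_t).\qquad∎$$

**Remark.** Fix $d$ and suppose that $\Delta(A_t)$ stays bounded. The algorithm need not know the bound or the horizon. By (1), the schedule $\lambda_t\propto t^{-1/2}$ gives $R_T=O(\log T)$, and $\lambda_t\propto\sqrt{\log(t+2)/t}$ gives $R_T=O(\log^2T)$. The second schedule is large enough for feature selection. In an i.i.d. linear model with bounded noise, nonsingular covariance and the square loss, the law of the iterated logarithm shows that it eventually removes every irrelevant feature permanently.

**Remark.** Soft thresholding does not attain this bound, even for $d=1$. Take the square loss, $x_t=1$, and labels equal to $0$ in the first half of the stream and $1$ in the second. Then $0\le u_t\le\frac12$, and the expression (2) is nonnegative. Shrinking never helps on this stream, and it costs at least $\lambda/2$ in each round with $u_t\ge\lambda$. For small $\lambda$ the regret is therefore $\Omega(\lambda T)$.

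### 4.3 Low Dimensions

**Theorem 2.** *Let $\lambda_t=\lambda\le1$. If $d\le2$, Algorithm 2 has $R_T=O(\lambda^2T+\log(1+T))$ on every stream. If $d=3$, a variant has $R_T=O(\lambda^2T\max_{t\le T}\Delta(A_t)+\log(1+T))$.*

*Proof.* For $|Z|\le2$, direct inversion gives
$$r_Z=\lambda\sum_{i\in Z}\sqrt{\big((P_{ZZ})^{-1}\big)_{ii}}.$$
The matrix $(P_{ZZ})^{-1}$ increases with $t$ and is at most $A_{ZZ}$. These radii are therefore nondecreasing, and $r_{T,Z}^2\le2\lambda^2(T+2)$.

If $d=3$, replace $r_{t,[3]}$ by $\max_{s\le t}r_{s,[3]}$. Lemma 3 is unaffected. Part (b) holds for arbitrary positive radii, and part (a) uses only a lower bound on $r_{[3]}$. So (6) still holds.

In either case all radii are now nondecreasing, and the last sum in (6) is at most $\sum_Zr_{T,Z}^2$. ∎

## 5 Lower Bounds from Hidden Streams

### 5.1 Setup

Let $\lambda_t=\lambda\le1$. Consider a fixed stream with labels $\pm1$, and compute $u_t$ with $b_t=y_t$. Call the stream *hidden* if
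$$x_{t,i}\ne0\ \Longrightarrow\ |u_{t,i}|\le\lambda\qquad\text{for all }t\text{ and }i.$$
A hidden stream remains hidden under larger thresholds. Our lower bounds therefore apply to any schedule, with $\lambda=\lambda_T$. Short streams are padded with $x_t=0$.

**Lemma 4.** *On a hidden stream, for both losses, every pruned learner has*
$$R_T\ge\tfrac12\min\Big\{Q_T,\ \frac1{\max_i(A_T^{-1})_{ii}}\Big\}.$$

*Proof.* By induction, $w_t^\top x_t=0$ and $b_t=y_t$ in every round. For the square loss, Lemma 1 gives $R_T=\frac12Q_T$.

For the hinge loss, let $Q'$ be the minimum in the statement, which we may assume positive. Take $w=\sqrt{Q'/Q_T}\,A_T^{-1}\theta_{T+1}$. Then $w^\top A_Tw=Q'$, so $w_i^2\le(A_T^{-1})_{ii}Q'\le1$. Hence $\ell_t(w)=1-y_tw^\top x_t$ for all $t$, and $R_T\ge\theta_{T+1}^\top w-\frac12Q'\ge\frac12Q'$. ∎

The adversary can install any covariance matrix while staying hidden.

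**Lemma 5.** *Let $B=\sum_j\mu_jf_jf_j^\top\succeq I$, with $f_1,\dots,f_d$ orthonormal. Some hidden stream of length at most $5d\lambda^{-2}+d\operatorname{tr}B$ ends with $A=B$ and $\theta=0$. Throughout this stream $A_t=\sum_ja_jf_jf_j^\top$, where $a_j/a_k\le\max\{1+2\lambda,\mu_j/\mu_k\}$ for all $j,k$.*

*Proof.* Among the indices with $a_j<\mu_j$, choose one with the least $a_j$. Present $x=\alpha f_j$ twice, with labels $+1$ and $-1$, where
$$\alpha=\min\big\{\lambda a_j,\ d^{-1/2},\ \sqrt{(\mu_j-a_j)/2}\big\}.$$
In these two rounds $u=0$ and $u=\alpha f_j/(a_j+2\alpha^2)$, so both are hidden. The pair returns $\theta$ to zero and raises $a_j$ by $2\alpha^2\le2\lambda a_j$. Repeat until $A=B$.

Fix $j$. When the first term attains the minimum, $1/a_j$ drops by at least $2\lambda^2/3$, and this happens at most $\frac32\lambda^{-2}$ times. The second term attains it at most $d\mu_j/2$ times, and the third at most once. This gives the length bound.

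If $a_k<\mu_k$, the selection rule ensures $a_j\le(1+2\lambda)a_k$. If $a_k=\mu_k$, then $a_j/a_k\le\mu_j/\mu_k$. ∎

### 5.2 Three Features

In the next construction, features 2 and 3 are near duplicates, and feature 1 controls how least squares divides their common weight. The adversary moves all of that weight onto one duplicate and feeds signal through the other, whose weight is then zero. It then exchanges their roles and repeats.

**Theorem 3.** *Let $K\ge1$ be an integer with $K^2\lambda\le1/600$, and let $T\ge30\lambda^{-2}$. There is a hidden stream in $\mathbb R^3$ with $\Delta(A_t)\le500K^2$ for all $t$, on which every pruned learner has*
$$R_T\ge K^2\lambda^2T/4000 .$$

*Proof.* Put $N=T/20$, so that $N\ge1/\lambda\ge600K^2$. Let
$$v=(1,K,-K)^\top,\qquad P^0=I+vv^\top,\qquad B=N(P^0)^{-1}.$$
The eigenvalues of $B$ are $N$, $N$ and $N/(2+2K^2)\ge1$.

*Warm-up.* Install $B$ by Lemma 5, using at most $15\lambda^{-2}+9N$ rounds. At any time in this phase, let $a_3$ be the eigenvalue along $v$, and put $a=\min\{a_1,a_2\}$ and $s=a/a_3$. Lemma 5 gives $\frac13\le s\le4K^2$ and $\det A\le3a^3/s$. From $(A^{-1})_{ii}\le(1+s\,v_i^2/\|v\|_2^2)/a$ we get
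$$(A^{-1})_{11}\le3/a,\qquad (A^{-1})_{22},\,(A^{-1})_{33}\le3.5\,s/a.$$
Thus $\Delta(A)\le111s\le500K^2$.

*Invariant.* The main phase consists of at most $2K^2$ *strokes*, each of $n=\lceil10\lambda N\rceil\le11\lambda N$ rounds. We will maintain
$$B\preceq A\preceq1.01B.\tag{7}$$
At the start of a stroke, write $P=NA^{-1}$ and $z=A^{-1}\theta$. By (7), $|P_{ij}-P^0_{ij}|\le0.01(P^0_{ii}P^0_{jj})^{1/2}$. Hence
$$P_{11}\in[1.98,2],\qquad P_{12},-P_{13}\in[0.98K,1.02K],\qquad P_{22},P_{33}\in[0.99K^2,2K^2].$$

*Strokes.* A stroke presents one vector $x=\alpha f$ a total of $n$ times, with label $+1$ and $0\le\alpha\le\frac13$. There are two kinds.

- A *switch* has $f=\pm e_1$.
- A *$j$-pump*, for $j\in\{2,3\}$, is used only when $z_j=0$. It has $f=(-1)^{j+1}\big(e_1-(P_{1j}/P_{jj})e_j\big)$. Thus $(Pf)_j=0$ and $0.49/K\le f_j\le1.04/K$.

In both cases $\|f\|_1\le3$ and $|f_1|=1$. The number $\sigma=f^\top Pf$ equals $P_{11}$ or $P_{11}-P_{1j}^2/P_{jj}$, so it lies in $[0.9,2]$.

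Put $\zeta=f^\top z=f_1z_1$. After $k$ updates of $A$ and $l$ updates of $\theta$, the vector
$$z'=(A+k\alpha^2ff^\top)^{-1}(\theta+l\alpha f)$$
differs from $z$ by a multiple of $Pf$. In a $j$-pump we therefore have $z'_j=0$ exactly. In either kind of stroke,
$$f_1z_1'=f^\top z'=\frac{\zeta+l\alpha\sigma/N}{1+k\alpha^2\sigma/N}.\tag{8}$$

Suppose $-\lambda\le\zeta\le\zeta^*\le\lambda$. We claim that some hidden stroke ends with $f_1z_1'=\zeta^*$. For $k=l=n$, the value (8) equals $\zeta$ at $\alpha=0$. It is at least $\zeta^*$ at $\alpha=\frac13$, because there $(n\alpha\sigma/N)(1-\alpha\zeta^*)\ge2\lambda$. Choose $\alpha$ by continuity.

The values of (8) with $l=k$ are monotone in $k$, so they are at most $\zeta^*$. The vectors $u_t$ correspond to $l=k-1$, and their values lie between $\min\{\zeta,0\}$ and $\zeta^*$. Thus $|u_{t,1}|\le\lambda$ throughout, which proves the claim.

Each round adds $xx^\top\preceq(x^\top B^{-1}x)B\preceq(0.23/N)B$ to $A$. In $2K^2$ strokes the total is at most $5.1K^2\lambda\,B\preceq0.01B$. So (7) holds by induction. It implies $\Delta(A)\le1.01^3\Delta(B)=1.01^3(1+K^2)$.

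*Schedule.* Put $Q^*=K^2\lambda^2N/100$. Starting from $z=0$, repeat these four strokes:

1. a 2-pump ending at $z_1=-2\lambda/3$;
2. a switch ending at $z_3=0$;
3. a 3-pump ending at $z_1=2\lambda/3$;
4. a switch ending at $z_2=0$.

Stop after the first pump that leaves $Q=\theta^\top A^{-1}\theta\ge Q^*$.

We check that the switches are feasible. The vector $e=e_2+e_3$ is orthogonal to $v$, so $e^\top A^{-1}e\le2/N$ and $e^\top Ae\le2.02N$. Before a switch, one of $z_2,z_3$ is zero and $Q<Q^*$. The other therefore has magnitude
$$|e^\top z|\le\sqrt{2Q^*/N}\le0.15K\lambda.$$
Cancelling it by a move along $Pe_1$ changes $z_1$ by at most $0.15K\lambda\cdot2/(0.98K)<\lambda/3$. So $z_1$ stays in $[-\lambda,\lambda]$ and keeps its sign.

Every pump thus starts with $\zeta\le0$ and ends at $\zeta^*=2\lambda/3$. By (8), it has $n\alpha\ge\lambda N/3$, and it raises $e^\top\theta$ by $n\alpha f_j\ge0.16\lambda N/K$. Switches leave $e^\top\theta$ unchanged. After $K^2$ pumps we would have
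$$Q\ge\frac{(e^\top\theta)^2}{e^\top Ae}\ge\frac{(0.16K\lambda N)^2}{2.02N}>Q^*.$$
So the process stops within $2K^2$ strokes, which take at most $N$ rounds. The whole stream has length at most $15\lambda^{-2}+10N\le T$.

Finally, $1/\max_i(A_T^{-1})_{ii}\ge N/(2K^2)\ge Q^*$. Lemma 4 gives $R_T\ge Q^*/2$. ∎

**Remark.** For the square loss, the warm-up can use the label $0$ and then takes at most $9N+3$ rounds. The theorem then needs only $T\ge20/\lambda$. Taking $K$ as large as allowed shows that $O(\log T)$ regret on all three-dimensional streams forces $\lambda_T=O(\log T/T)$. In this sense the schedule $1/t$ of [1] is optimal up to a logarithm.

### 5.3 Nearly Isotropic Features

Theorem 3 uses two almost identical features. With a few more dimensions, weak correlations can do nearly as much damage.

**Theorem 4.** *For each $\epsilon\in(0,1]$ there are $C_\epsilon,\lambda_\epsilon>0$ with the following property. If $\lambda\le\lambda_\epsilon$ and $T\ge C_\epsilon\lambda^{-2}\log(1/\lambda)$, there is a hidden stream in dimension $d\le C_\epsilon\log(1/\lambda)$ on which every $A_t$ has condition number at most $1+\epsilon$ and every pruned learner has*
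$$R_T\ge\lambda^{1+\epsilon}T.$$

*Proof.* Put $\gamma=\epsilon/20$. Choose a power of two $M$ so large that $a=\gamma\sqrt M/5$ satisfies $a^2\ge(2M)^{1-\epsilon/2}$. Let $L$ be the largest integer with $S:=(2M)^{L-1}\le\gamma/\lambda$, and put $d=ML$. Let $H$ be a symmetric orthogonal $M\times M$ matrix with entries $\pm M^{-1/2}$ and columns $H_j$.

Split $\vartheta\in\mathbb R^d$ into blocks $\vartheta^{(1)},\dots,\vartheta^{(L)}\in\mathbb R^M$. Define $\xi=\Gamma\vartheta$ and $\bar u=\Gamma^\top\xi$ by
$$\xi^{(k)}=\vartheta^{(k)}+\gamma H\vartheta^{(k+1)},\qquad \bar u^{(k)}=\xi^{(k)}+\gamma H\xi^{(k-1)},$$
where missing blocks are zero. The singular values of $\Gamma$ lie in $[1-\gamma,1+\gamma]$.

*An ideal path.* For $k=L,L-1,\dots,1$ we construct a polygonal path for $(\vartheta^{(k)},\dots,\vartheta^{(L)})$. It starts at $0$, has $(2M)^{L-k}$ segments, and satisfies:

1. $\|\xi^{(l)}\|_\infty\le a^{l-1}$ throughout for each $l\ge k$, and $\xi^{(L)}=a^{L-1}e_1$ at the end;
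2. each segment changes at most one coordinate of each block $l\ge k$, by at most $2a^{l-1}/M^{l-k}$;
3. if a segment changes $\vartheta^{(l)}_j$ with $l>k$, then $\bar u^{(l)}_j=0$ along that segment.

These conditions involve only the blocks from $k$ upward. For $k=L$, use the segment from $0$ to $a^{L-1}e_1$.

To pass from $k$ to $k-1$, process the segments in order. Suppose a segment changes $\vartheta^{(k)}_j$ by $\delta$. If it leaves block $k$ fixed, take any $j$ and $\delta=0$. Let $\xi_j^{(k)}$ run from $s$ to $s'$ along it. Then $|s|,|s'|\le a^{k-1}$ and $|\delta|\le2a^{k-1}$. Replace the segment by $2M$ segments as follows.

- First change the coordinates of $\vartheta^{(k-1)}$ one at a time, so that $\xi^{(k-1)}$ becomes $-(s/\gamma)H_j$. Now $\bar u^{(k)}_j=0$.
- Then traverse the original segment in $M$ equal parts. During part $i$, also change $\vartheta_i^{(k-1)}$ by $-\beta H_{ij}$, where $\beta=(s'-s)/\gamma+\gamma\delta$.

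In each of the last $M$ parts, $\bar u_j^{(k)}$ changes by $(s'-s+\gamma^2\delta-\gamma\beta)/M=0$, so it stays zero. During these parts, the entries of $\xi^{(k-1)}$ have magnitude at most
$$\frac{|s|/\gamma+|\beta|+\gamma|\delta|}{\sqrt M}\le\frac{(3/\gamma+4\gamma)a^{k-1}}{\sqrt M}\le a^{k-2}.$$
The first $M$ segments join two points of this cube coordinate by coordinate, so they also stay inside it. Each change in block $k-1$ is at most $2a^{k-2}$, and the changes in higher blocks have been divided by $M$. This completes the induction.

Take the path for $k=1$, which has $S$ segments. Since $\bar u^{(1)}=\xi^{(1)}$, every coordinate $i$ that a segment changes has $|\bar u_i|\le1$ along that segment. Moreover,
$$\|\bar u^{(l)}\|_\infty\le a^{l-1}+\gamma\sqrt M\,a^{l-2}=6a^{l-1}.$$
Hence, for the displacement $D$ of any segment and the value $\bar u$ at any point of the path,
$$\|D\|_1\le2\sum_{l\ge0}(a/M)^l\le3,\qquad |D^\top\bar u|\le12\sum_{l\ge0}(a^2/M)^l\le13.\tag{9}$$

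*The stream.* Put $N=T/(6d^2)$. With suitable $C_\epsilon$ and $\lambda_\epsilon$, we have $T\ge10d\lambda^{-2}$ and $\lambda N\ge1$. Install $B=N(\Gamma^\top\Gamma)^{-1}$ by Lemma 5. Then, for each segment in turn, present $x=\frac{\lambda N}{2n}D$ with label $+1$ a total of $n=\lceil2\lambda N\rceil$ times.

By (9), $\|x\|_1\le\frac34$ and $|x^\top\bar u|\le\frac{13}4$. This phase has at most $3\lambda NS\le3\gamma N$ rounds. The total length is at most $5d\lambda^{-2}+2d^2N+N\le T$.

In any round of this phase, $\theta_t=\frac{\lambda N}2\vartheta$ for a point $\vartheta$ of the current segment. With $E=A_t-B=\sum xx^\top$, we get
$$u_t=\tfrac\lambda2\big(\bar u-A_t^{-1}E\bar u\big),\qquad \|A_t^{-1}E\bar u\|_2\le\frac2N\cdot3\gamma N\cdot\frac34\cdot\frac{13}4\le1 .$$
So the stream is hidden.

Since $\|E\|_2\le2\gamma N$, the condition number of $A_t$ is at most $(1+2\gamma)\big(\frac{1+\gamma}{1-\gamma}\big)^2\le1+\epsilon$. Lemma 5 gives the same bound during the warm-up.

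At the end $A_T\preceq2B$, so
$$Q_T\ge\tfrac18\lambda^2N\|\xi\|_2^2\ge\tfrac18\lambda^2Na^{2(L-1)}\ge\tfrac18\lambda^2NS^{1-\epsilon/2}.$$
The last quantity is below $N/2\le1/\max_i(A_T^{-1})_{ii}$. Since $S>\gamma/(2M\lambda)$, Lemma 4 gives $R_T\ge c_\epsilon\lambda^{1+\epsilon/2}T/d^2$ for some $c_\epsilon>0$. This exceeds $\lambda^{1+\epsilon}T$ for small $\lambda$. ∎

**Remark.** At the smallest admissible $T$, both $d$ and $\lambda^2T$ are $O_\epsilon(\log T)$, while the regret exceeds $T^{1/2-\epsilon}$ for small $\lambda$. So no bound polynomial in $d$, $\lambda^2T$, $\log T$ and the condition number can hold.

### 5.4 The Minimax Price

For $\Delta\in[1,\infty]$, let $V$ be the least worst-case expected regret of a pruned learner over streams with $\Delta(A_t)\le\Delta$ for all $t$. Below, $c$ and $C$ are positive absolute constants.

**Corollary 5.** *Let $\lambda\le1/600$ and $T\ge\max\{30\lambda^{-2},d\}$. For both losses, $V$ satisfies the following bounds.*

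| dimension | lower bound | upper bound |
|---|---|---|
| $d\le2$ | $c\lambda^2T$ | $C\lambda^2T+C\log T$ |
| $d=3$ | $cT\min\{\lambda,\Delta\lambda^2\}$ | $CT\min\{\lambda,\Delta\lambda^2\}+C\log T$ |
| $d\ge4$ | $cT\min\{\lambda,\Delta\lambda^2\}$ | $CT\min\{\lambda,\Delta\lambda^2d^2\log T\}+Cd^3\log T$ |

*Proof.* The upper bounds follow from Lemma 1, Theorems 1 and 2, and (1).

For the lower bounds, note that appending zero features changes neither the regret nor $\Delta(A_t)$. In one dimension, install $B=N=T/20$ and make one stroke with $f=1$ and $\sigma=1$, ending at $z=\lambda$. This stream has $\Delta(A_t)=1$, and Lemma 4 gives $R_T\ge\lambda^2T/40$. That settles the cases $d\le2$ and $\Delta<500$. Otherwise apply Theorem 3 with
$$K=\big\lfloor\min\{\Delta/500,\ 1/(600\lambda)\}^{1/2}\big\rfloor.\qquad∎$$

The lower bound also survives rare exceptions to the pruning rule. Call a learner *$p$-leaky* if, in each round and given the past and $x_t$, it violates step 3 with probability at most $p$.

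**Corollary 6.** *Take the square loss, $d\ge3$ and $0<p\le10^{-10}$, with $\lambda$ and $T$ as in Corollary 5. The minimax expected regret of $p$-leaky learners over all fixed streams is $\Theta(T\min\{\lambda,\lambda^2/p\})$, up to an additive $O(d\log T)$.*

*Proof.* For the upper bound we use standard unbiased sparsification (see, e.g., [23]). Keep the large coordinates of $u_t$. With probability $p$ multiply all the small ones by $1/p$, and otherwise set them to zero. The prediction has mean $u_t^\top x_t$ and variance at most $\lambda^2/p$. By (2), the expected regret is at most $\frac12\sum_tm_t+\lambda^2T/(2p)$. Lemma 1 supplies the other term of the minimum.

For the lower bound, put $c_0=10^{-7}$, $\lambda'=\max\{\lambda,p/c_0\}$ and $b=\lambda/\lambda'$. Theorem 3 at threshold $\lambda'$, with the largest admissible $K$, gives a hidden stream with $\frac12Q_T\ge c_0\lambda'T$. Multiply its labels by $b$. This multiplies each $u_t$ by $b$ and $Q_T$ by $b^2$.

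In any round where the learner obeys step 3 at threshold $\lambda$, it predicts zero. Any other round lowers $G_T$ by at most $b^2/2$. Therefore
$$\mathbb E R_T\ge b^2T\Big(c_0\lambda'-\frac p2\Big)\ge\frac{c_0\lambda^2T}{2\lambda'}.\qquad∎$$

## 6 Conclusions and Future Work

We have determined, up to logarithms in every fixed dimension, what the zeros of second-order sparse online learning cost. With one or two features, the linear charge can always be replaced by a quadratic one. With three or more, the price moves from quadratic to linear as the Hadamard ratio grows from $1$ to $1/\lambda$.

Three questions remain open. Algorithm 2 enumerates $2^d$ supports, and we do not know whether its guarantee can be attained in polynomial time. For $d\ge4$, the leading terms in Corollary 5 differ by a factor of up to $d^2\log T$. Finally, our results concern the full-matrix algorithm, and they do not address the diagonal approximation used in the experiments of [1].
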